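\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\usepackage{mdframed}

\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cell}{cell}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}

\newcounter{Frame}
\newenvironment{Frame}[1]{\refstepcounter{Frame}%
\begin{mdframed}[frametitle={Algorithm \theFrame: #1},frametitlerule=true,
linewidth=1pt,skipabove=\baselineskip,skipbelow=\baselineskip,nobreak=true]}
{\end{mdframed}}

\title{The Price of Outliers in Approximation-Stable Clustering}
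\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much accuracy an efficient clustering algorithm must give up because of outliers. Without outliers, a $(1+\alpha,\epsilon)$-approximation stable instance of $k$-median or $k$-means can be clustered with error $O(\epsilon/\alpha)$ in polynomial time. With $z$ outliers, the algorithm of Awasthi, Bakshi, Balcan, White and Woodruff takes time $n^{O(1/\alpha)}$ and needs every optimal cluster to be large. We show that the price of outliers is $\Theta(\mu/\alpha)$ points, where $\mu$ is the size of the \emph{smallest} optimal cluster.

For the upper bound, we give a greedy algorithm that misclassifies $O((\epsilon(n-z)+\mu)/\alpha)$ points, for any number of outliers and any cluster sizes. Its running time is a fixed polynomial, and it is not told $\alpha$, $\epsilon$ or $\mu$. In particular, a single small cluster restores the outlier-free guarantee. The algorithm can be run on $s$ machines with $\tilde O(sk+z)$ communication.

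For the lower bound, we assume the randomized Exponential Time Hypothesis and prove that no algorithm with running time $g(\alpha)\,n^{o(1/\alpha)}$ misclassifies at most $\mu/(32\alpha)$ points, even when $\epsilon\le 1/\sqrt n$ and $z\le\sqrt n$. For $k$-median the exponent is tight: time $n^{O(1/\alpha)}$ removes the term $\mu/\alpha$, again for any cluster sizes.
\end{abstract}

\clearpage

\section{Introduction}\label{sec:intro}

The $k$-median and $k$-means objectives are often used to uncover a partition of a dataset, and then the partition matters more than its cost. Balcan, Blum and Gupta \cite{BBG} formalized the assumption behind this use. An instance is $(1+\alpha,\epsilon)$-\emph{approximation stable} if every clustering whose cost is within a factor $1+\alpha$ of the optimum agrees with the target on all but an $\epsilon$ fraction of the points. For $\alpha\le1$, they showed how to cluster such an instance with error $O(\epsilon/\alpha)$. The running time is a polynomial that does not depend on $\alpha$, and the clusters may have any sizes.

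Awasthi, Bakshi, Balcan, White and Woodruff \cite{ABBWW} extended the definition to clustering with $z$ outliers, where only $m=n-z$ of the $n$ points are to be clustered. The new difficulty is that outliers can form tight groups that resemble true clusters. Assuming that every optimal cluster has at least $2(1+5/\alpha)\epsilon m$ points, their algorithm narrows the ambiguity to $O(1/\alpha)$ groups and resolves it by exhaustive search, in time $n^{O(1/\alpha)}$. They also give a distributed version with $\tilde O(sk+z)$ communication, and show that this much communication is needed.

Their lower bound determines what outliers cost in communication. It does not say what they cost in computation. The exhaustive search and the size assumption might be artifacts of one method, or they might reflect a real difference between the two problems. So we ask: \emph{how much of an approximation-stable clustering can outliers hide from a polynomial-time algorithm?}

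\subsection{Our contributions}

Let $\mu$ be the size of the smallest optimal cluster. We show that outliers can hide $\Theta(\mu/\alpha)$ points.

\begin{enumerate}
\item In Section~\ref{sec:central}, we give a deterministic polynomial-time algorithm for $k$-median and $k$-means with outliers that misclassifies $O((\epsilon m+\mu)/\alpha)$ points. Since $\mu\le m/k$, this is always an $O((\epsilon+1/k)/\alpha)$ fraction of $m$. If just one optimal cluster has $O(\epsilon m)$ points, the fraction is $O(\epsilon/\alpha)$, as it is without outliers. Thus the instances with small clusters, which \cite{ABBWW} exclude, are the easy ones.

\item In Section~\ref{sec:distributed}, we obtain the same guarantee on $s$ machines, with polynomial running time and $\tilde O(sk+z)$ communication.

\item In Section~\ref{sec:exact}, we show for $k$-median that time $n^{O(1/\alpha)}$ suffices to misclassify only $O(\epsilon m/\alpha)$ points, whatever the cluster sizes. The output is $\epsilon$-close to the optimum once $\mu\ge7\epsilon m$.

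\item In Section~\ref{sec:lower}, we show that, under the randomized Exponential Time Hypothesis (ETH), no algorithm with running time $g(\alpha)n^{o(1/\alpha)}$ misclassifies at most $\mu/(32\alpha)$ points. This holds for polynomially small $\epsilon$, and with either equal cluster sizes or at most $\sqrt n$ outliers. Hence the term $\mu/\alpha$ in the first result and the exponent in the third are optimal up to constant factors.
\end{enumerate}

\subsection{Related Work}

The closest work is \cite{ABBWW}, where the count of $O(1/\alpha)$ ambiguous groups first appears. They rate a candidate cluster by the cost of extending it to $\mu$ points. We turn this around and rate it by the number of points it can reach on a given budget. Our division of the points into good and bad ones, and the use of balls at a critical radius, follow \cite{BBG}.

Without outliers, Awasthi, Blum and Sheffet \cite{ABS} weakened the size requirement for $\epsilon$-closeness, using an approximation scheme that guesses the expensive clusters. Schalekamp, Yu and van Zuylen \cite{SYZ} considered unknown $\alpha$ and $\epsilon$. Balcan, R\"oglin and Teng \cite{BRT} studied instances that become stable after a small unknown set of points is deleted. That is a different model, since the objective does not determine the deleted set. Chekuri and Gupta \cite{CG} studied outliers under perturbation resilience.

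Worst-case constant-factor approximations with outliers are due to Chen \cite{Chen} and to Krishnaswamy, Li and Sandeep \cite{KLS}; see \cite{Comb} for a recent improvement for $k$-means. Jiang and Zhou \cite{JZ} give a simple algorithm for instances in which each cluster is larger than the whole set of outliers. Distributed algorithms with outliers were given by Guha, Li and Zhang \cite{GLZ}. These results bound the cost of the output, rather than its distance to the optimal partition.

Our lower bound uses the standard reduction from coverage to clustering \cite{GK}. Codes have been used to create gaps in parameterized covering problems \cite{KLM,KL}, and the row-against-column test we use is an easy case of the one in \cite{PS}. Approximating maximum $k$-coverage within a small constant factor takes time $n^{\Omega(k)}$ under Gap-ETH \cite{Man}, and nearly that much under ETH \cite{GLRSW}. We need only a gap of order $1/k$. However, the near-optimal solution must be unique, and hard to find even in part.

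\section{Preliminaries}\label{sec:prelim}

An instance consists of a set $V$ of $n$ points with a metric $d$, and integers $k$ and $z$. Distinct points may coincide. Put $m=n-z$. A \emph{clustering} $\cC=(C_1,\dots,C_k)$ consists of disjoint, possibly empty, subsets of $V$ with $m$ points in total. Its cost is
\[
\sum_{i=1}^k\ \min_{c\in V}\ \sum_{x\in C_i}d(x,c)^q,
\]
where $q=1$ for $k$-median and $q=2$ for $k$-means.

Fix an optimal clustering $\cC^*=(C_1^*,\dots,C_k^*)$, with centers $c_1,\dots,c_k$ and cost $\OPT$. The words \emph{inlier} and \emph{outlier} always refer to $\cC^*$. Let $\mu=\min_i|C_i^*|$ and $\delta(x)=\min_id(x,c_i)$. By optimality, $\delta(x)=d(x,c_i)$ for $x\in C_i^*$. The distance between two clusterings is
\[
\dist(\cC,\cC')=\min_\sigma\sum_i|C_i\setminus C'_{\sigma(i)}|
=m-\max_\sigma\sum_i|C_i\cap C'_{\sigma(i)}|,
\]
where $\sigma$ ranges over the permutations of $[k]$. It is symmetric and satisfies the triangle inequality. We say that $\cC$ \emph{misclassifies} $\dist(\cC,\cC^*)$ points, and that it is \emph{$\epsilon$-close} if this number is less than $\epsilon m$.

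\begin{definition}[Approximation stability \cite{BBG,ABBWW}]
The instance is $(1+\alpha,\epsilon)$-approximation stable if every clustering of cost at most $(1+\alpha)\OPT$ is $\epsilon$-close.
\end{definition}

Throughout, $0<\alpha\le1$ and $\epsilon m$ is a positive integer. (Rounding $\epsilon m$ up does not change the definition.) If $\OPT=0$, the $k$ most populated locations yield a clustering of cost zero, which is $\epsilon$-close. So we assume $\OPT>0$. Then no optimal cluster is empty, since an empty cluster could take over a point of positive cost.

\begin{fact}\label{fact:move}
Suppose $\cC'$ is obtained from $\cC$ by moving $t$ points to other clusters, and each cluster of $\cC$ keeps at least half of its points. Then $\dist(\cC,\cC')=t$.
\end{fact}

Indeed, among the clusters of $\cC'$, the one that meets $C_i$ in the most points is $C_i'$. We use the following result only to estimate costs and to summarize data.

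\begin{theorem}[\cite{KLS}]\label{thm:kls}
There are deterministic polynomial-time constant-factor approximation algorithms for $k$-median and $k$-means with $z$ outliers in any metric. They open at most $k$ centers and discard at most $z$ points.
\end{theorem}

In the \emph{coordinator model}, $V$ is split arbitrarily among $s$ machines, each of which exchanges messages with a coordinator. A party can compute the distances between the points that it holds or has received. As in \cite{ABBWW,GLZ}, the notation $\tilde O$ hides logarithmic factors and the length of one point or one number.

To treat the centralized and distributed settings together, we let our algorithm see only a perturbed copy of the data.

\begin{definition}[Summary]
A \emph{$\Gamma$-summary} is a map $\pi:V\to V$ together with a number $W$ such that
\[
\OPT+\sum_{x\in V}d(x,\pi(x))^q\ \le\ W\ \le\ \Gamma\cdot\OPT.
\]
\end{definition}

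In the centralized setting, $\pi$ is the identity and $W$ is the cost returned by Theorem~\ref{thm:kls}, so $\Gamma$ is a known constant.

\section{Centralized Clustering in Polynomial Time}\label{sec:central}

In this section we prove our main upper bound. We make no attempt to optimize constants.

\begin{theorem}[Polynomial-time clustering]\label{thm:main}
There is a deterministic polynomial-time algorithm for $k$-median and $k$-means with $z$ outliers that, given only $(V,d)$, $k$ and $z$, misclassifies
\[
O\!\left(\frac{\epsilon m+\mu}{\alpha}\right)
\]
points of every $(1+\alpha,\epsilon)$-approximation stable instance. More generally, given a $\Gamma$-summary and the distances within $\pi(V)$, it misclassifies $O(\Gamma(\epsilon m+\mu)/\alpha)$ points.
\end{theorem}

Without outliers, it is enough to pick the most populated balls of a small radius. With outliers this can fail completely. Suppose each true cluster has $Q-2$ coincident points and two more points at distance one. Suppose the outliers form $k$ groups of $Q-1$ coincident points, and all $2k$ groups are very far apart. Then the most populated small balls contain only outliers. A difference of one point per cluster decides the answer, so we cannot afford to estimate sizes approximately.

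We therefore let each ball buy further points, on a budget proportional to its population, and rank the balls by the total that they reach. This score is at least the full size of a typical true cluster. It may overstate the value of a group of outliers, because the group may buy inliers, or points that other groups have also bought. The main step of the proof is that each such point can be replaced by a fresh outlier at a comparable price.

\begin{Frame}{Budgeted Greedy Clustering}\label{alg:greedy}
\texttt{Input}: A summary $(\pi,W)$, integers $k$ and $m$, and an error scale $E>0$.

Put $\tau=(W/E)^{1/q}$ and $B(f,r)=\{x\in V: d(f,\pi(x))\le r\}$.
\begin{enumerate}
\item Scan the points $f\in\pi(V)$ in nonincreasing order of $|B(f,4\tau)|$. Make $f$ a \emph{leader} if it is more than $16\tau$ away from all earlier leaders. Its \emph{block} is $P(f)=B(f,8\tau)$.
\item For each leader $f$, find a largest set $A(f)\supseteq P(f)$ with
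\[
\sum_{x\in A(f)\setminus P(f)}d(f,\pi(x))^q\le|P(f)|\,\tau^q,
\]
by adding points in order of $d(f,\pi(x))$. The \emph{score} of $f$ is $|A(f)|$.
\item \emph{Select} leaders in nonincreasing order of score, making each block a cluster. Stop when $k$ leaders are selected, or at least $m$ points are clustered, or no leader is left. If more than $m$ points are clustered, truncate the last block so that $m$ remain.
\item If fewer than $m$ points are clustered, add arbitrary points to the first cluster.
\end{enumerate}
\texttt{Output}: The resulting clustering $\cC^E$.
\end{Frame}

The blocks are disjoint, but the sets $A(f)$ need not be. Each point of $A(f)\setminus P(f)$ costs more than $8\tau^q$, so
\begin{equation}\label{eq:score}
|P(f)|\le|A(f)|\le\tfrac98|P(f)|
\qquad\text{and}\qquad
\sum_{x\in A(f)}d(f,\pi(x))^q\le65\,|P(f)|\,\tau^q .
\end{equation}

For the analysis, fix an integer $\nu\ge\max\{\epsilon m,\mu\}$. Call $E$ \emph{admissible} if $E\ge10^5\,\Gamma\nu/\alpha$. We will show that $\cC^E$ misclassifies at most $500E$ points when $E$ is admissible. This is trivial for $E\ge m$. So in Lemmas~\ref{lem:exchange}--\ref{lem:key} we assume that $E$ is admissible and $E<m$. Then $\nu\le E<m$ and
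\begin{equation}\label{eq:budget}
10^5\,\nu\tau^q\le\alpha\,\OPT .
\end{equation}

\begin{lemma}\label{lem:exchange}
If $k$ centers serve a set of at least $m$ points at total cost at most $\OPT+10^5\nu\tau^q$, then this set contains fewer than $\nu$ outliers.
\end{lemma}

\begin{proof}
Otherwise, keep exactly $m$ of the points, including $\nu$ outliers. By \eqref{eq:budget}, this gives a clustering of cost at most $(1+\alpha)\OPT$. It misclassifies at least $\nu\ge\epsilon m$ points, contradicting stability.
\end{proof}

Let $u(x)=\max\{\delta(x),d(x,\pi(x))\}$ for an inlier $x$, and $u(x)=d(x,\pi(x))$ for an outlier. Then
\begin{equation}\label{eq:u}
\sum_{x\in V}u(x)^q\le W=E\tau^q .
\end{equation}
A point $x$ is \emph{bad} if at least one of the following holds:
\begin{enumerate}
\item[(i)] $u(x)>\tau$;
\item[(ii)] $x$ is an outlier and $\delta(x)\le50\tau$;
\item[(iii)] $x\in C_i^*$ and $d(x,c_j)\le50\tau$ for some $j\ne i$.
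\end{enumerate}
All other points are \emph{good}. Let $\cB$ be the set of bad points and let $G_i=C_i^*\setminus\cB$. By definition,
\begin{equation}\label{eq:near}
d(x,c_i)\le50\tau\quad\Longrightarrow\quad x\in G_i\cup\cB .
\end{equation}
The next lemma adapts the structural lemmas of \cite{BBG,ABBWW}.

\begin{lemma}\label{lem:bad}
$|\cB|\le2E$.
\end{lemma}

\begin{proof}
At most $E$ points satisfy (i), by \eqref{eq:u}. Fewer than $\nu$ satisfy (ii), since adding $\nu$ of them to $\cC^*$ would contradict Lemma~\ref{lem:exchange}.

For each point satisfying (iii), fix a target cluster $j$ as in that condition. Moving $\nu$ such points to their targets adds at most $\nu(50\tau)^q\le\alpha\OPT$ to the cost. So no such move can misclassify $\nu$ points.

Suppose $3\nu$ of these points lie in optimal clusters of size at least two. Since $\lfloor t/2\rfloor\ge t/3$ for $t\ge2$, we can move $\nu$ of them while each cluster keeps half of its points. This misclassifies $\nu$ points by Fact~\ref{fact:move}, a contradiction.

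Suppose instead that $3\nu$ of them are singleton clusters. Draw an arc from each to its target. A graph with out-degrees at most one is $3$-colorable, so we can move $\nu$ of the singletons, none of which is the target of another. Each nonempty new cluster is one unmoved optimal cluster together with some moved singletons. Its overlap with any optimal cluster is at most the size of the unmoved one. So $\nu$ points are misclassified, again a contradiction.

Hence $|\cB|\le E+7\nu\le2E$.
\end{proof}

Call the cluster $C_i^*$ \emph{clean} if
\[
|G_i|>\bigl|\cB\cap\bigl(C_i^*\cup B(c_i,22\tau)\bigr)\bigr|
\qquad\text{and}\qquad
64\sum_{x\in C_i^*}u(x)^q\le|G_i|\,\tau^q .
\]
Let $\cB'$ be the union of $\cB$ and all optimal clusters that are not clean.

\begin{lemma}\label{lem:clean}
We have $|\cB'|\le70E$. Moreover, for each clean cluster $C_i^*$ there is a leader $f_i$ with
\[
d(f_i,c_i)\le6\tau,\qquad G_i\subseteq P(f_i)\subseteq G_i\cup\cB,\qquad |A(f_i)|\ge|C_i^*| .
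\]
\end{lemma}

\begin{proof}
If $G_i\neq\emptyset$, then $d(c_i,c_j)>49\tau$ for all $j\ne i$. So the balls $B(c_i,22\tau)$ with $G_i\ne\emptyset$ are disjoint, and the clusters that violate the first condition contain at most $2|\cB|\le4E$ good points. By \eqref{eq:u}, those that violate the second contain at most $64E$ good points. Thus $|\cB'|\le70E$.

Let $C_i^*$ be clean and take $x\in G_i$. All of $\pi(G_i)$ lies within $2\tau$ of $c_i$, so $G_i\subseteq B(\pi(x),4\tau)$. By Step 1, there is a leader $f_i$ within $16\tau$ of $\pi(x)$ with $|B(f_i,4\tau)|\ge|G_i|$. By \eqref{eq:near},
\[
B(f_i,4\tau)\subseteq B(c_i,22\tau)\subseteq G_i\cup\cB .
\]
The middle set has fewer than $|G_i|$ bad points, so $B(f_i,4\tau)$ meets $G_i$. Therefore $d(f_i,c_i)\le6\tau$, and $G_i\subseteq P(f_i)\subseteq B(c_i,14\tau)\subseteq G_i\cup\cB$.

Finally, let $y\in C_i^*\setminus P(f_i)$, so that $d(f_i,\pi(y))>8\tau$. Then
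\[
2u(y)\ge d(c_i,\pi(y))\ge d(f_i,\pi(y))-6\tau\ge\tfrac14\,d(f_i,\pi(y)).
\]
All these points together cost at most $64\sum_{y\in C_i^*}u(y)^q\le|P(f_i)|\tau^q$. So $P(f_i)\cup C_i^*$ is feasible in Step 2, and $|A(f_i)|\ge|C_i^*|$.
\end{proof}

We now come to the key lemma. Let $T$ be the number of good points of clean clusters that are still unclustered after Step 3.

\begin{lemma}\label{lem:key}
$T<360E$. Consequently, $\cC^E$ misclassifies at most $T+70E\le500E$ points.
\end{lemma}

The idea is as follows. If $T$ is large, the algorithm has preferred many groups of outliers to many true clusters. We modify $\cC^*$ by closing a few of those clusters and opening a few of those groups. Each opened group is given two unopened groups as private reserves. One reserve is near the group itself, and pays for points that other groups might claim. The other is at least as near to the optimal centers as the group is, and pays for inliers.

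\begin{proof}
The second statement follows from the first by matching each clean $C_i^*$ with the block of $f_i$, when that block is selected. For the first, suppose that $T\ge360E$. Let $M$ be the score of the last selected leader.

Call the leaders $f_i$ of Lemma~\ref{lem:clean} \emph{true}. Call a clean cluster \emph{missed} if its leader is not selected. A missed cluster has at most $M$ points, by Lemma~\ref{lem:clean}. Call a leader a \emph{decoy} if at least $3/4$ of its block consists of good outliers. These points are within $9\tau$ of the leader, and we refer to them as \emph{its} good outliers.

\medskip\noindent\emph{Step 1: many points lie in selected decoys.}
If a leader is neither true nor a decoy, more than a quarter of its block lies in $\cB'$. So these blocks, together with the bad points in true blocks, contain at most $4|\cB'|\le280E$ points.

If Step 3 of the algorithm reaches $m$ points, then at least $T$ of them are not good points of clean clusters. Otherwise no block is truncated, and since $T>0$, exactly $k$ leaders are selected. In that case there are at least $T/M$ missed clusters, and at least as many selected leaders that are not true. By \eqref{eq:score}, each of these has at least $8M/9$ points in its block. In both cases, the blocks of the selected decoys contain at least $8T/9-280E\ge40E$ points.

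\medskip\noindent\emph{Step 2: many decoys have size about $M$.}
No decoy has $\nu$ good outliers. Otherwise we could close a smallest optimal cluster, which has $\mu\le\nu$ points, and serve $\nu$ outliers from the decoy at cost at most $81\nu\tau^q$. This contradicts Lemma~\ref{lem:exchange}.

By \eqref{eq:score}, a selected decoy $f$ has at least $\frac23|A(f)|\ge\frac23M$ good outliers. Hence $M<\frac32\nu$. Put $p=\lceil\nu/M\rceil$, so that
\begin{equation}\label{eq:p}
\nu\le pM<\tfrac52\nu .
\end{equation}
The last selected block has at most $M$ points, so there are at least $T/M-1\ge2p$ missed clusters.

Call a decoy \emph{large} if it has at least $M$ good outliers. We claim that the large decoys have fewer than $\nu$ good outliers in total. If not, take a minimal family of them with at least $\nu$. It has at most $p$ members and fewer than $2\nu$ good outliers. Serve these outliers from their decoys, and close the same number of missed clusters as there are decoys in the family. The number of points served does not fall, and the cost rises by at most $162\nu\tau^q$. This contradicts Lemma~\ref{lem:exchange} and proves the claim. So the blocks of large decoys contain at most $\frac43\nu\le2E$ points.

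Let $\cD$ be the set of selected decoys that are not large. Each $f\in\cD$ satisfies $|P(f)|<\frac43M$ and $M\le|A(f)|<\frac32M$. By Step 1 and \eqref{eq:p},
\begin{equation}\label{eq:D}
|\cD|\ge\frac{38E}{4M/3}\ge\frac EM+8p .
\end{equation}

\medskip\noindent\emph{Step 3: choosing the reserves.}
For $f\in\cD$, fix a nearest other member of $\cD$, and let $\Delta(f)>16\tau$ be the distance to it. Define
\[
\cell(f)=\{x\in V:d(f,\pi(x))<\Delta(f)/2\}.
\]
The cells are disjoint, and $P(f)\subseteq\cell(f)$. Call $f$ \emph{light} if $\sum_{x\in\cell(f)}u(x)^q\le M\tau^q$. By \eqref{eq:u}, at most $E/M$ members of $\cD$ are not light.

Next we give each $f\in\cD$ a partner $g(f)\in\cD\setminus\{f\}$. For each $v\in\cD$, list the members whose nearest neighbor is $v$, in nondecreasing order of $\Delta$. The partner of the first is $v$, and the partner of each later one is its predecessor in the list. Then $d(f,g(f))\le2\Delta(f)$. Each member of $\cD$ is the partner of at most two others, so it lies in at most three of the $|\cD|$ pairs $(f,g(f))$.

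Let $H$ consist of $p$ members of $\cD$ with the smallest values of $\delta$. Delete the pairs that meet $H$ and the pairs in which $f$ is not light. By \eqref{eq:D}, at least $5p$ pairs remain. Each meets at most four others, so we can choose $p$ disjoint ones. Let $F$ be the set of their first members, and fix a bijection $h:F\to H$. The $3p$ decoys $f,g(f),h(f)$ with $f\in F$ are distinct. Every $f\in F$ is light and satisfies $\delta(h(f))\le\delta(f)$.

\medskip\noindent\emph{Step 4: the exchange.}
For each member of $H$, mark a nearest optimal center. Starting from $\cC^*$, close $p$ missed clusters whose centers are unmarked. This drops at most $pM$ points. Open the $p$ centers in $F$. For each $f\in F$ and each $x\in A(f)$, serve one outlier as follows.
\begin{itemize}
\item If $x$ is an outlier in $\cell(f)$, serve $x$ from $f$. The distance is at most $d(f,\pi(x))+u(x)$.
\item If $x\notin\cell(f)$, serve an unused good outlier of $g(f)$ from $f$. The distance is at most
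\[
2\Delta(f)+9\tau\le4\,d(f,\pi(x))+9\tau .
\]
\item If $x$ is an inlier in $\cell(f)$, serve an unused good outlier of $h(f)$ from the center marked for $h(f)$. The distance is at most
\[
\delta(h(f))+9\tau\le\delta(f)+9\tau\le d(f,\pi(x))+2u(x)+9\tau .
\]
\end{itemize}
The good outliers of $f$ fall under the first case. So for each $f$, the other two cases arise at most $|A(f)|/3<M/2$ times. Each of $g(f)$ and $h(f)$ has at least $2M/3$ good outliers, so the reserves suffice. Since the cells of the $3p$ decoys are disjoint, no outlier is served twice.

We have added $\sum_{f\in F}|A(f)|\ge pM\ge\nu$ outliers, so $k$ centers now serve at least $m$ points. To bound the cost, use $(a+b+c)^q\le3(a^q+b^q+c^q)$, inequality \eqref{eq:score}, and lightness. The outliers served on behalf of one $f\in F$ cost at most
\[
3\left(16\cdot65\cdot\tfrac43M+4M+81\cdot\tfrac32M\right)\tau^q\le5000\,M\tau^q .
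\]
By \eqref{eq:p}, the total cost is at most $\OPT+12500\,\nu\tau^q$. This contradicts Lemma~\ref{lem:exchange}.
\end{proof}

It remains to choose $E$ without knowing $\alpha$, $\epsilon$ or $\mu$. For this we use Lepski's method \cite{Lep} from adaptive estimation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:greedy} for $E=1,2,4,\dots,2^{\lceil\log_2m\rceil}$. Output $\cC^E$ for the smallest $E$ such that $\dist(\cC^E,\cC^{E'})\le1000E'$ for every $E'\ge E$ in this list. The last value always qualifies, and each distance is computed by bipartite matching.

Let $\nu=\max\{\epsilon m,\mu\}$, and let $E^*=O(\Gamma\nu/\alpha)$ be the least admissible power of two. If $E^*\ge m$, there is nothing to prove. Otherwise $E^*$ qualifies, by Lemma~\ref{lem:key} and the triangle inequality. So the chosen $E$ is at most $E^*$, and
\[
\dist(\cC^E,\cC^*)\le\dist(\cC^E,\cC^{E^*})+\dist(\cC^{E^*},\cC^*)\le1500E^*.\qedhere
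\]
\end{proof}

\section{Distributed Clustering in Polynomial Time}\label{sec:distributed}

Next we carry the algorithm over to the coordinator model. The communication has the same order as in \cite{ABBWW}, but there is no exhaustive search and no condition on the cluster sizes.

\begin{theorem}[Distributed clustering]\label{thm:distributed}
There is a deterministic protocol for $k$-median and $k$-means with $z$ outliers that misclassifies $O((\epsilon m+\mu)/\alpha)$ points of every $(1+\alpha,\epsilon)$-approximation stable instance. It uses $O(1)$ rounds, polynomial time and $\tilde O(sk+z)$ communication. At the end, each machine knows the label of each of its points.
\end{theorem}

By Theorem~\ref{thm:main}, it suffices to give the coordinator an $O(1)$-summary. We follow the preclustering scheme of Guha, Li and Zhang \cite{GLZ}, and include the short argument.

\begin{proof}
Let $V_j$ be the set held by machine $j$. For $t=0$ and for each power of two $t\le2z$, the machine applies Theorem~\ref{thm:kls} to $V_j$, with $k$ centers and at most $t$ discarded points, and reports the cost $w_j(t)$. By dynamic programming, the coordinator chooses values $t_j$ with $\sum_jt_j\le2z$ that minimize $W_1=\sum_jw_j(t_j)$.

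One feasible choice rounds the number of outliers in each $V_j$ up to the next listed value. Restricting $\cC^*$ to $V_j$ and moving each center to its nearest point of $V_j$ at most doubles each distance. Hence $W_1=O(\OPT)$.

Machine $j$ now takes its solution for $t_j$ and sends the centers, the cluster sizes and the discarded points. In total at most $sk+2z$ points are sent. Let $\pi$ map each locally clustered point to its center, and each discarded point to itself. Then $\sum_xd(x,\pi(x))^q=W_1$.

The coordinator applies Theorem~\ref{thm:kls} to the multiset $\{\pi(x):x\in V\}$ and obtains a cost $W_2$. Since $(a+b)^q\le2(a^q+b^q)$, we have $\OPT\le2(W_1+W_2)$. Transferring $\cC^*$ to the multiset in the same way, and moving its centers into $\pi(V)$, gives $W_2=O(\OPT+W_1)=O(\OPT)$. So $\pi$ and $W=3W_1+2W_2$ form an $O(1)$-summary.

Finally, the coordinator runs the algorithm of Theorem~\ref{thm:main}. The points represented by one transmitted point go to at most two clusters, namely that of their block and the one padded in Step 4, or are discarded. So $O(1)$ numbers per transmitted point tell the machines how to label their data.
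\end{proof}

\section{Recovering the Remaining Clusters}\label{sec:exact}

In this section we consider $k$-median, and we show that exhaustive search over $O(1/\alpha)$ centers removes the term $\mu/\alpha$.

\begin{theorem}[Clustering in time $n^{O(1/\alpha)}$]\label{thm:exact}
Given $\alpha$, $\epsilon$ and a $(1+\alpha,\epsilon)$-approximation stable instance of $k$-median with $z$ outliers, one can find in time $n^{O(1/\alpha)}$ a clustering that misclassifies $O(\epsilon m/\alpha)$ points. If $\mu\ge7\epsilon m$, this clustering is $\epsilon$-close.
\end{theorem}

When $\mu=O(\epsilon m)$, Theorem~\ref{thm:main} already gives the first bound. When $\mu$ is larger, Algorithm~\ref{alg:greedy} misses only $O(1/\alpha)$ clusters, and we can search for them as in \cite{ABS,ABBWW}. We then need a test that chooses between the two outputs without knowing $\mu$. Throughout this section, $\pi$ is the identity.

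\begin{lemma}\label{lem:search}
In time $n^{O(1/\alpha)}$ one can compute a clustering $\widehat\cC$ whose cost is at most $(1+\alpha/2)\OPT$ whenever $\mu\ge2\epsilon m$.
\end{lemma}

\begin{proof}
Let $b=\lceil10^9\Gamma/\alpha\rceil$. For each $E$ in the proof of Theorem~\ref{thm:main}, enumerate all lists of $k$ points obtained from the selected leaders by deleting at most $b$ of them and inserting at most $b$ points of $V$. For each list, partition $V$ into its Voronoi cells $U_1,\dots,U_k$, and find the cheapest clustering with $C_j\subseteq U_j$ for all $j$. This takes polynomial time: tabulate the cheapest way to serve each number of points of $U_j$ from one center, and combine the cells by dynamic programming. Let $\widehat\cC$ be the cheapest clustering found.

Suppose $\mu\ge2\epsilon m$. Take $\nu=\mu$, and let $E<2\cdot10^5\Gamma\mu/\alpha$ be the least admissible power of two. If $E\ge m$, then $k\le m/\mu\le b$, so the list of optimal centers is enumerated. Otherwise, at most $70E/\mu$ clusters are not clean. A clean cluster has more than $\mu/2$ good points, so by Lemma~\ref{lem:key} at most $720E/\mu$ clean clusters are missed. These two numbers sum to at most $b$. In both cases, some enumerated list $v_1,\dots,v_k$ satisfies $d(v_i,c_i)\le6\tau$ for all $i$, after reordering.

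If a point $x\in C_i^*$ lies in the cell $U_j$ of this list with $j\neq i$, then $d(x,c_j)\le d(x,c_i)+12\tau$. Moving up to $\epsilon m$ such points to the clusters of their cells adds at most $12\tau\epsilon m\le\frac\alpha2\OPT$ to the cost, by \eqref{eq:budget}. If there were $\epsilon m$ such points, moving them would contradict stability, by Fact~\ref{fact:move}. So there are fewer, and we can move all of them. The result has $C_j\subseteq U_j$ for all $j$, and costs at most $(1+\alpha/2)\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\nu=3\epsilon m$, $E=10^5\Gamma\nu/\alpha$ and $\tau=W/E$, so that \eqref{eq:budget} holds. \emph{Accept} $\widehat\cC$ if its cost is at most $2W$, each of its clusters has at least $6\epsilon m$ points, and its centers are pairwise more than $4\tau$ apart. Output $\widehat\cC$ if it is accepted, and the clustering of Theorem~\ref{thm:main} otherwise.

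Suppose first that $\mu\ge7\epsilon m$. By Lemma~\ref{lem:search}, $\widehat\cC$ is $\epsilon$-close and passes the first two tests. If two of its centers were within $4\tau$, we could move $2\epsilon m$ points from one to the other at an extra cost of at most $8\tau\epsilon m\le\frac\alpha2\OPT$. By stability and Fact~\ref{fact:move}, we would then have two $\epsilon$-close clusterings at distance $2\epsilon m$, which is impossible. So $\widehat\cC$ is accepted.

It follows that if $\widehat\cC$ is rejected, then $\mu<7\epsilon m$, and Theorem~\ref{thm:main} gives the required bound. If it is accepted and $\mu\ge2\epsilon m$, it is $\epsilon$-close.

Suppose finally that $\widehat\cC$ is accepted and $\mu<2\epsilon m$. Then $\nu\ge\max\{\epsilon m,\mu\}$ and $E$ is admissible, and we may assume that $E<m$. For a cluster $C$ of $\widehat\cC$, let $C^\circ$ be the set of its points within $\tau$ of its center. Let $X$ be the union of $\cB$ and all the sets $C\setminus C^\circ$. Then $|X|\le2E+2W/\tau=4E$. There are two kinds of clusters.
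\begin{itemize}
\item Suppose $C^\circ$ meets some $G_i$. Then the center of $C$ is within $2\tau$ of $c_i$. So no other cluster of $\widehat\cC$ has this property for the same $i$, and $C\subseteq G_i\cup X$ by \eqref{eq:near}. Match $C$ with $C_i^*$.
\item Suppose $C^\circ$ meets no $G_i$. The set $C^\circ$ has fewer than $\nu\le|C|/2$ outliers, since otherwise $\nu$ of them could replace a smallest optimal cluster, contradicting Lemma~\ref{lem:exchange}. So at least half of $C$ lies in $X$.
\end{itemize}
Thus $\widehat\cC$ misclassifies at most $2|X|\le8E=O(\epsilon m/\alpha)$ points.
\end{proof}

\section{Computational Lower Bounds}\label{sec:lower}

In this section we show that the search in Section~\ref{sec:exact} cannot be avoided. The \emph{randomized ETH} states that, for some $\gamma>0$, no bounded-error randomized algorithm decides $3$-SAT on $N$ variables in time $O(2^{\gamma N})$.

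\begin{theorem}[Hardness of recovery]\label{thm:lower}
Assume the randomized ETH, and let $g$ be any function. No randomized algorithm with running time $g(\alpha)\,n^{o(1/\alpha)}$ misclassifies at most $\mu/(32\alpha)$ points, with probability at least $2/3$, on every $(1+\alpha,\epsilon)$-approximation stable instance of $k$-median with $z$ outliers. The same holds for $k$-means.

This remains true if the algorithm is given $\alpha$, $\epsilon$, $\mu$ and $\OPT$, if $\epsilon\le1/\sqrt n$, and if either one of the following is also promised:
\begin{enumerate}
\item[(a)] all optimal clusters have the same size, and $\mu/(32\alpha)>m/6$;
\item[(b)] $z\le\sqrt n$.
\end{enumerate}
\end{theorem}

We rely on two known results.

\begin{theorem}[Isolation \cite{CIKP}]\label{thm:isolation}
Suppose that, for every $\gamma>0$, the satisfiability of $3$-CNF formulas with at most one satisfying assignment can be decided in randomized time $O(2^{\gamma N})$. Then the randomized ETH is false.
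\end{theorem}

\begin{theorem}[Sparsification \cite{IPZ}]\label{thm:sparse}
For every $\gamma>0$ there is a constant $D$ with the following property. In time $2^{\gamma N}\mathrm{poly}(N)$, any $3$-CNF formula on $N$ variables can be rewritten as a disjunction of at most $2^{\gamma N}$ $3$-CNF formulas on the same variables, in each of which every variable occurs at most $D$ times.
\end{theorem}

Intuitively, our instance consists of many groups of coincident points, all of the same size, of which $\Theta(1/\alpha)$ must be chosen. The rest become outliers. A few additional points determine which choice is cheapest, by way of a coverage problem. For the instance to be stable, every wrong choice must leave an $\Omega(\alpha)$ fraction of these points uncovered. We first write a satisfying assignment as an $r\times r$ matrix whose rows and columns are checked separately. A wrong choice of rows and columns may then conflict in only one of the $r^2$ entries. Encoding the matrix raises this to more than $r$ entries out of $4r^2$, which allows $\alpha=\Theta(1/r)$.

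\paragraph{From a formula to a matrix.}
Fix integers $D$ and $r$, and let $N$ be large. Let $\varphi$ be a $3$-CNF formula on $N$ variables that has exactly one satisfying assignment, and in which each variable occurs at most $D$ times. By uniqueness, each variable occurs at least once.

Independently and uniformly, assign each variable to a row in $[r]$ and each clause to a column in $[r]$. This places each occurrence of a variable in a clause at a position $(i,j)$. Two occurrences are placed independently unless they share a variable or a clause. So the number of occurrences at one position has mean at most $DN/r^2$ and variance $O(D^2N)$. By Chebyshev's inequality, with probability $1-o(1)$ every position receives at most $\ell=\lceil2DN/r^2\rceil$ occurrences. Assume that this happens.

Identify $\{0,1\}^\ell$ with the field $\mathbb F$ of order $2^\ell\ge2r$. A matrix entry at position $(i,j)$ stores one bit for each occurrence placed there, padded with zeros. A vector in $\mathbb F^r$ is \emph{legal for row $i$} if it arises in this way from an assignment to the variables of row $i$. It is \emph{legal for column $j$} if the bits that it stores satisfy every clause of column $j$. Exactly one matrix in $\mathbb F^{r\times r}$ has all of its rows and columns legal, and it records the satisfying assignment.

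\paragraph{Encoding the matrix.}
Let $\mathcal R\subseteq\mathbb F^{2r}$ be the Reed--Solomon code given by evaluating the polynomials of degree less than $r$ at $2r$ distinct points. Any values on any $r$ coordinates extend to exactly one codeword. A \emph{product codeword} is a $2r\times2r$ matrix whose rows and columns all lie in $\mathcal R$. By linearity, any $r$ prescribed rows from $\mathcal R$ extend to exactly one product codeword. The same holds for $r$ prescribed columns from $\mathcal R$, and for a prescribed upper left $r\times r$ corner. Let $X^*$ be the product codeword whose corner is the legal matrix.

Call the $2r$ rows and $2r$ columns \emph{lines}. A \emph{label} consists of a line and a codeword of $\mathcal R$. For the first $r$ rows and the first $r$ columns, we require the first $r$ entries of the codeword to be legal for that line. The number $\Lambda$ of labels satisfies $4r\le\Lambda\le4r2^{\ell r}$. The $4r$ labels given by $X^*$ are the \emph{correct} labels.

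\begin{lemma}\label{lem:code}
Choose one label for each line. Unless all of them are correct, the row label and the column label disagree at more than $r$ positions.
\end{lemma}

\begin{proof}
Suppose there are at most $r$ disagreements. Then some $r$ rows contain none. Let $X$ be the product codeword that extends the labels of these rows. Each column label agrees with $X$ in these $r$ rows, so it equals the corresponding column of $X$. Each row label therefore agrees with $X$ in at least $2r-r$ positions, so it equals the corresponding row of $X$. All rows and columns of the corner of $X$ are thus legal, and $X=X^*$.
\end{proof}

\paragraph{The coverage problem.}
Define a set $Y$ of \emph{elements} as follows. Each line has $r2^\ell$ private elements, which are covered by all of its labels and by no others. In addition, there is an element $(i,j,a,\beta)$ for each $i,j\in[2r]$, $a\in\{0,1\}^\ell$ and $\beta\in\{0,1\}$. A label of row $i$ with codeword $x$ covers it if $\langle a,x_j\rangle=\beta$. A label of column $j$ with codeword $y$ covers it if $\langle a,y_i\rangle\ne\beta$. Inner products are taken modulo $2$. In total, $|Y|=12r^22^\ell$.

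\begin{lemma}\label{lem:cover}
Each label covers $|Y|/(4r)$ elements, and the correct labels cover every element exactly once. Any other set of $4r$ labels leaves at least $|Y|/(24r)$ elements uncovered.
\end{lemma}

\begin{proof}
A label covers $r2^\ell$ private elements, and $2^\ell$ elements at each of its $2r$ positions. If $x_j=y_i$, then each element at position $(i,j)$ is covered by exactly one of the two labels. This proves the first sentence.

A set with no label for some line leaves $r2^\ell$ private elements uncovered. Any other set of $4r$ labels has one label per line. If these are not the correct labels, Lemma~\ref{lem:code} gives more than $r$ positions with $x_j\ne y_i$. At such a position, $\langle a,x_j\rangle\ne\langle a,y_i\rangle$ for half of all $a$, and for these $a$ the element $(i,j,a,\langle a,y_i\rangle)$ is uncovered. So at least $r2^{\ell-1}=|Y|/(24r)$ elements are uncovered.
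\end{proof}

\paragraph{The clustering instance.}
Put $Q=2\Lambda|Y|^2$. Let $J=0$ for promise (a), and $J=\Lambda^2Q$ for promise (b). Create a \emph{site} of $Q$ coincident points for each label, $J$ \emph{extra sites} of $2Q$ coincident points each, and one point for each element. An element is at distance $1$ from the site of each label that covers it. All other distances between points that do not share a site are $2$. Since all nonzero distances are $1$ or $2$, the triangle inequality holds. Set
\[
k=4r+J,\qquad m=4rQ+2QJ+|Y|,\qquad\alpha=\frac1{25r},\qquad\epsilon=\frac{2|Y|}{m}.
\]

\begin{lemma}\label{lem:stable}
For both objectives, this instance is $(1+\alpha,\epsilon)$-approximation stable, with $\OPT=|Y|$ and $\mu=Q+|Y|/(4r)$. Its outliers are the points at the sites of the incorrect labels. It satisfies $\epsilon\le1/\sqrt n$ and the chosen promise.
\end{lemma}

\begin{proof}
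Put centers at the extra sites and at the sites of the correct labels, and assign each element to the correct label that covers it. This gives a clustering $\cC^*$ of cost $|Y|$.

Now take any clustering of cost at most $(1+\alpha)|Y|$. Fewer than $2|Y|$ of its points have positive cost, so more than $4rQ+2QJ-|Y|$ coincide with a center. The centers must therefore occupy all the extra sites and $4r$ distinct label sites. Indeed, any other choice of $k$ centers coincides with at most $4rQ+2QJ-(Q-1)$ points.

It follows that at least $|Y|$ clustered points have positive cost. Only elements covered by the $4r$ chosen labels can cost $1$, and every other positive cost is at least $2$. So the total cost is at least $|Y|$ plus the number of uncovered elements. Since $\alpha<1/(24r)$, Lemma~\ref{lem:cover} shows that the chosen labels are the correct ones. Hence $\cC^*$ is the unique optimal clustering. Moreover, the given clustering agrees with $\cC^*$ on all of its points of cost zero. It therefore misclassifies fewer than $2|Y|=\epsilon m$ points, which proves stability. The value of $\mu$ follows from Lemma~\ref{lem:cover}.

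If $J=0$, all optimal clusters have size $\mu=m/(4r)$, and $\mu/(32\alpha)=25m/128>m/6$. Also $n\le2\Lambda Q=Q^2/|Y|^2$ and $\epsilon\le|Y|/Q$. If $J=\Lambda^2Q$, then $z\le\Lambda Q$ and $2\Lambda^2Q^2\le m\le n\le4\Lambda^2Q^2$. So $z\le\sqrt n$, and $\epsilon\le|Y|/(\Lambda Q)^2\le1/(2\Lambda Q)$. In both cases $\epsilon\le1/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that such an algorithm exists, and run it on the instance above. Since $\mu\le\frac54Q$, with probability at least $2/3$ it misclassifies at most $25r\mu/32<rQ$ points. It then discards fewer than $rQ$ inliers and clusters fewer than $rQ$ outliers.

Let $L$ be the set of labels with at least $Q/2$ clustered points at their site. Then $L$ omits fewer than $2r$ correct labels and contains fewer than $2r$ incorrect ones. So $|L|<6r$, and $L$ contains either $r$ correct row labels or $r$ correct column labels. Try every choice of $r$ labels from $L$ on distinct rows, and every choice on distinct columns. Extend each choice to a product codeword, and test whether its corner is legal. This finds $X^*$, and hence the satisfying assignment of $\varphi$, in time $2^{6r}\mathrm{poly}(N)$.

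For fixed $D$ and $r$ and large $N$, the instance has $n=2^{O(DN/r)}$ points and is built in time $2^{O(DN/r)}$. The constants in these exponents are absolute. As $1/\alpha=25r$, the whole procedure takes time $O(2^{\eta(r)DN})$, where $\eta(r)\to0$ as $r\to\infty$.

Now let $\gamma>0$. Take $D$ from Theorem~\ref{thm:sparse}, and choose $r$ with $\eta(r)D\le\gamma$. Given a $3$-CNF formula with at most one satisfying assignment, sparsify it. Run the procedure on each resulting formula, stopping at the time bound, and accept only if a satisfying assignment is found and verified. If the input is satisfiable, some formula in the disjunction has exactly one satisfying assignment, which we find with probability at least $2/3-o(1)$. The total time is $O(2^{3\gamma N})$. Since $\gamma$ was arbitrary, Theorem~\ref{thm:isolation} contradicts the randomized ETH.
\end{proof}

\begin{remark*}
For large $N$, the hard instances satisfy the size assumption $\mu\ge2(1+5/\alpha)\epsilon m$ of \cite{ABBWW}. So the exponent in their $n^{O(1/\alpha)}$ bound is optimal as well. The statement of their Theorem 3.1 also gives a sharper running time, in which the base of the exponential depends only on $k$, $\alpha$ and $\epsilon$. Under the randomized ETH, that form cannot hold for all $z$. Our instances with $J=0$ remain stable and satisfy the size assumption when $\epsilon$ is raised to $\alpha/(12k)$, and the sharper bound would then be $g(\alpha)\,\mathrm{poly}(n)$.
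\end{remark*}

\begin{thebibliography}{99}

\bibitem{ABBWW} P.~Awasthi, A.~Bakshi, M.-F.~Balcan, C.~White and D.~P.~Woodruff. Robust communication-optimal distributed clustering algorithms. \emph{ICALP}, 2019. arXiv:1703.00830.

\bibitem{ABS} P.~Awasthi, A.~Blum and O.~Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. \emph{FOCS}, 2010.

\bibitem{BBG} M.-F.~Balcan, A.~Blum and A.~Gupta. Clustering under approximation stability. \emph{J.~ACM} 60(2), 2013.

\bibitem{BRT} M.-F.~Balcan, H.~R\"oglin and S.-H.~Teng. Agnostic clustering. \emph{ALT}, 2009.

\bibitem{CIKP} C.~Calabro, R.~Impagliazzo, V.~Kabanets and R.~Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. \emph{J.~Comput.\ Syst.\ Sci.} 74(3), 2008.

\bibitem{CG} C.~Chekuri and S.~Gupta. Perturbation resilient clustering for $k$-center and related problems via LP relaxations. \emph{APPROX}, 2018.

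\bibitem{Chen} K.~Chen. A constant factor approximation algorithm for $k$-median clustering with outliers. \emph{SODA}, 2008.

\bibitem{Comb} A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers. arXiv:2612.26117, 2026.

\bibitem{GK} S.~Guha and S.~Khuller. Greedy strikes back: improved facility location algorithms. \emph{J.~Algorithms} 31(1), 1999.

\bibitem{GLZ} S.~Guha, Y.~Li and Q.~Zhang. Distributed partial clustering. \emph{SPAA}, 2017. arXiv:1703.01539.

\bibitem{GLRSW} V.~Guruswami, B.~Lin, X.~Ren, Y.~Sun and K.~Wu. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870, 2024.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J.~Comput.\ Syst.\ Sci.} 63(4), 2001.

\bibitem{JZ} T.~Jiang and Y.~Zhou. Simple KNN-based outlier detection achieves robust clustering. arXiv:2605.07130, 2026.

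\bibitem{KLM} Karthik C.~S., B.~Laekhanukit and P.~Manurangsi. On the parameterized complexity of approximating dominating set. \emph{J.~ACM} 66(5), 2019.

\bibitem{KL} Karthik C.~S. and I.~Livni-Navon. On hardness of approximation of parameterized set cover and label cover: threshold graphs from error correcting codes. \emph{SOSA}, 2021. arXiv:2009.02778.

\bibitem{KLS} R.~Krishnaswamy, S.~Li and S.~Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. \emph{STOC}, 2018. arXiv:1711.01323.

\bibitem{Lep} O.~V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab.\ Appl.} 35(3), 1991.

\bibitem{Man} P.~Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). \emph{SODA}, 2020. arXiv:1910.11850.

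\bibitem{PS} A.~Polishchuk and D.~A.~Spielman. Nearly-linear size holographic proofs. \emph{STOC}, 1994.

\bibitem{SYZ} F.~Schalekamp, M.~Yu and A.~van Zuylen. Clustering with or without the approximation. \emph{COCOON}, 2010.

\end{thebibliography}

\end{document}
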